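# Message Order in Distributed Sensor Interpretation and the Price of Forgetting It

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two agents that interpret sensor data together can signal through the order in which they exchange it. Shen, Becker and Lesser proposed a *flat representation* that forgets this order, and left its quality open. We bound the worst-case factor by which it increases expected communication cost, for $n$ sensors per agent, $m\ge4$ values per sensor and arbitrary priors. Suppose that transfers have unit cost and that the problem is *monotone*: once both agents are confident enough, more data never undoes this. Then the factor lies between $\Omega(\log n/\log\log n)$ and $O(\log n)$, and it is $\Theta(\log n)$ when $m\ge n^\gamma$ for a fixed $\gamma>0$. Against policies that make at most $k$ transfers it is $\Theta(\log n/\log(2+n/(k\log n)))$, provided that $k\le n\log\log n/\log^2n$ or $m\ge n^\gamma$. Without either assumption the factor is $\Theta(n)$ for large enough $m$. Under both assumptions, remembering the order of the opening transfers gives a $(1+\epsilon)$-approximation, with an encoding polynomial in the number of states for fixed $\epsilon$.

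**Categories and Subject Descriptors:** I.2.11 [Artificial Intelligence]: Distributed Artificial Intelligence

**General Terms:** Theory

**Keywords:** Communication, Interaction History, Imperfect Recall, DEC-MDP

## 1. INTRODUCTION

Optimal planning in a decentralized Markov decision process (DEC-MDP) is NEXP-complete [5], and a common remedy is to let the agents forget part of their past. Shen, Becker and Lesser [12] describe this as *encoding* the interaction history. One of their examples comes from Distributed Sensor Interpretation (DSI) [14], where two agents take turns sending or requesting single sensor values until both are confident in their interpretations. They observe that the order of these transfers is informative. As an approximation they propose the flat representation, which keeps the values and discards the order. They leave its evaluation to future work.

This paper asks how much more the agents must communicate once they forget the order. With $n$ sensors per agent, the answer is governed by

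$$\lambda(n,k)=\frac{\log n}{\log\left(2+\frac{n}{k\log n}\right)}.$$

In a monotone problem with unit costs, any policy that makes at most $k$ transfers can be made flat at $O(\lambda(n,k))$ times its expected cost. This factor is constant for $k\le n^{0.99}$ and grows to order $\log n$ at $k=n/\log n$. We prove that it is optimal for sensors with $m\ge4$ values when $k\le n\log\log n/\log^2n$, and for all $k$ when $m\ge n^\gamma$. Table 1 gives the resulting worst cases.

| Problem class | Values per sensor | Worst-case factor |
|---|---|---|
| Monotone, unit costs | $m\ge n^\gamma$ | $\Theta(\log n)$ |
| Monotone, unit costs | $m\ge4$ | $\Omega(\log n/\log\log n)$ and $O(\log n)$ |
| Monotone, unequal costs | $m\ge n^\gamma$ | $\Theta(n)$ |
| Unit costs, confidence threshold below 1 | a large constant | $\Theta(n)$ |

*Table 1: The price of forgetting the order, over arbitrary priors. The constant $\gamma>0$ is fixed.*

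The main difficulty is the lower bound. Confidence depends on the values alone, so a flat agent remembers enough to recognize a solution. We must show that it cannot *find* one. Our construction offers two routes to the solution. One needs more memory than a flat policy has, and the other needs more communication than it can afford.

The results also indicate what to remember. In monotone problems with unit costs, adding the last few transfers to the flat representation leaves the factor unbounded. Adding the order of a long enough opening brings it down to $1+\epsilon$. We also correct a claim in [12]: the exact problem, given as an explicit table of states, is polynomially encodable and in NP.

Earlier DSI work develops communication strategies and abstractions [13, 14], and we know of no guarantee for the flat representation. Berker et al. [4] define the value of recall for general games and bound it through chance nodes and absentmindedness. Our factor is a cost version of their ratio. Space-bounded and memoryless communication [1, 7] give the parties a rewritable register, whereas flat agents pay for each change to their memory. The communication-space tradeoffs of [3] concern problems with long outputs, whereas our agents only search for a short certificate.

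Several tools are borrowed. The upper bound treats the transferred set as a write-once memory [11] and stores a path in a Bloom filter [6], as has been done for packet routing [10]. The lower bound uses the mixing property of inner products [8], an entropy argument in the style of [2], and a count of small-memory protocols like those behind memory hierarchy theorems [7].

Section 2 gives the model, and Section 3 proves the main bounds. Section 4 shows that both assumptions are needed. Section 5 examines two ways to repair the flat representation, and Section 6 concludes.

## 2. FORMAL MODELS

We follow Section 5.2 of [12], where the DEC-MDP has one initial transition for each vector of sensor values. Logarithms are to base 2.

**Definition 1** (adapted from [12, 14]). *A DSI problem is a tuple $\langle n,m,\mu,f_1,f_2,\theta\rangle$, where:*

- *Each agent owns $n\ge2$ of the sensors $1,\dots,2n$, and each sensor has $m\ge2$ possible values.*
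- *$\mu$ is a prior on $S=\{1,\dots,m\}^{2n}$. In state $e=(x,y)$, agent 1 sees its local data $x$ and agent 2 sees $y$.*
- *$f_i(e)$ is the interpretation that agent $i$ would choose given all of the data.*
- *$\theta\in(1/2,1]$ is the confidence threshold.*

For a set $D$ of sensors with values $e_D$, the confidence of agent 1 is $\max_a\mu(f_1=a\mid x,e_D)$. That of agent 2 is defined in the same way from $f_2$ and $y$. The set $D$ is *sufficient* for $e$ if both confidences are at least $\theta$.

The agents alternate, with agent 1 first. The mover names an untransferred sensor $s$, and both agents see $(s,e_s)$. This *transfer* is a SEND if the mover owns $s$ and a REQUEST otherwise. The run stops as soon as the transferred set is sufficient, which takes at most $2n$ transfers. Each transfer costs 1, except in Section 4.1. The cost of a policy is its expected total cost.

**Definition 2.** *An* **ordered** *policy chooses each transfer from the mover's local data and the sequence of earlier transfers. A* **flat** *policy chooses it from the local data and the* **view** *$(D,e_D)$, where $D$ is the transferred set.*

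*In a flat policy with $B$* **extra bits**, *each agent may also consult a private $B$-bit register with a fixed initial value. After each transfer, the agent updates it as a function of the old contents, the local data, the new view and the sensor just transferred.*

We take policies to be deterministic. No view recurs within a run, so a randomized policy is a mixture of deterministic ones. Policies are defined on all of $S$ and on all histories. We can therefore run them on states of probability zero, or past the stopping time.

The following signal shows why order is useful. Fix a *pool* of $P\ge4$ sensors and let $L\le P/4$. On each of its first $L$ turns, agent 1 chooses among the first $\lceil P/2\rceil$ unused pool sensors. Between these turns, agent 2 takes the first unused one. The sequence then conveys at least $L\log(P/2)$ bits to agent 2.

**Definition 3.** *A problem is* **monotone** *if, in each state of positive probability, every superset of a sufficient set is sufficient. For a fixed $\theta$, the* **price of forgetting** *$\rho(n,m,k)$ is the supremum of*

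$$\frac{\text{cost of the best flat policy}}{\text{cost of }\pi}$$

*over monotone problems and ordered policies $\pi$ of positive cost that always stop within $k$ transfers.*

Every problem with $\theta=1$ is monotone. Taking $k=2n$ compares the best flat policy with the optimum.

It is argued in [12] that, because there are factorially many orders, the exact problem has no encoding polynomial in $|S|$ and is harder than NP. However, any one policy reaches few of those orders.

**Theorem 1.** *Every DSI problem has an optimal policy whose encoding, including the local data, takes at most $(2n+1)|S|$ values per agent. This policy is flat with $\lceil n\log m\rceil$ extra bits. When $\mu,f_1,f_2$ are given as tables and all numbers are rational, deciding whether the optimal cost is at most a given bound is in NP.*

**Proof.** Let $\pi$ be an optimal ordered policy. After $t$ transfers, agent 1 stores $x$, $t$ and the lexicographically first $y'$ for which $t$ steps of $\pi$ on $(x,y')$ produce the history so far. The true $y$ qualifies, so $y'$ exists. Replaying $\pi$ recovers the history, which lets the agent act and update $y'$. Agent 2 does the same. Since $t=|D|$, only $y'$ needs a register.

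An NP certificate lists the transfers made in each state of positive probability. The verifier checks that each list has no repetitions and ends at its first sufficient set. It checks that two lists continuing from the same history, with the same local data for the mover, name the same next sensor. It then computes the expected cost. Each step takes polynomial time. □

This encoding can be written down only after an optimal policy is known. The flat representation is fixed before planning begins, so the question of its quality remains.

## 3. THE PRICE OF FORGETTING

Flat agents can recover the order if they pay to record it. They accompany each transfer with a few others, chosen as a hash of the history.

**Theorem 2.** *For all $n,m,\theta$ and $k\ge1$, $\rho(n,m,k)=O(\lambda(n,k))$.*

**Proof.** Fix a monotone problem and an ordered policy $\pi$ that stops within $k$ transfers. Put

$$u=\max\left\{16,\frac{n}{k\log n}\right\},\qquad \ell=\left\lceil\frac{8\log n}{\log u}\right\rceil.$$

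Then $\ell=O(\lambda(n,k))$ and $\ell+1\le4\log n$. For every history $h$ and sensor $s$ not in $h$, let the *tag* $T(h,s)$ consist of $s$ and $\ell$ uniformly random sensors. All draws are independent.

For given tags, define a flat policy as follows. The mover first decodes the view. Starting from the empty history $h$, it repeatedly appends $(s,e_s)$ for the least $s$ with $T(h,s)\subseteq D$, until there is no such $s$. If the mover is also the agent that moves at $h$, it computes the sensor $s$ that $\pi$ would choose and transfers the least member of $T(h,s)\setminus D$. Otherwise it transfers the least untransferred sensor.

Fix a state in which $\pi$ transfers $s_1,\dots,s_t$, with histories $h_0,\dots,h_t$. We show that the flat cost, averaged over the tags, is at most $16\ell t$.

If $t>n/(u\log n)$, then $t\le k$ forces $u=16$. The cost is then at most $2n<32t\log n\le16\ell t$.

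Otherwise, consider an *ideal run* whose decoder tests only the true tags $T(h_{i-1},s_i)$ and which continues until $h_t$ is decoded. While the decoded history is $h_{i-1}$, every second transfer adds a member of $T(h_{i-1},s_i)$. The final set $D^*$ therefore has at most $2(\ell+1)t$ members. It contains $s_1,\dots,s_t$, so it is sufficient by monotonicity.

The set $D^*$ depends only on the true tags. There are at most $2nt$ false tags $T(h_{i-1},s)$ with $s\ne s_i$. Each lies inside $D^*$ with probability at most

$$\left(\frac{(\ell+1)t}{n}\right)^\ell\le(4/u)^\ell\le u^{-\ell/2}\le n^{-4}.$$

If none does, the real run follows the ideal run and stops no later. The average cost is thus at most

$$2(\ell+1)t+2n\cdot2nt\cdot n^{-4}\le16\ell t.$$

Averaging over $\mu$, some fixed choice of tags costs at most $16\ell$ times as much as $\pi$. □

For the lower bound we need a search problem that is cheap to verify and expensive to solve. Let $N\ge2$ be a power of two and let $\mathbb F$ be the field with $N$ elements. A *label* is a pair $(a,c)\in\mathbb F^7\times\mathbb F$. Labels $(a,c)$ and $(a',c')$ *match* if $\langle a,a'\rangle+c+c'=0$. There are $N^8$ labels, and two independent uniform labels match with probability $1/N$.

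**Theorem 3.** *Let two parties hold independent uniform label vectors $z=(z_1,\dots,z_N)$ and $z'=(z'_1,\dots,z'_N)$. Suppose that a deterministic protocol has at most $N^{16K}$ transcripts, and that its transcript $\Gamma$ determines a set $J$ of at most $K$ indices. Then*

$$\sum_{j=1}^N\Pr[z_j\text{ matches }z'_j\text{ and }j\in J]\le\frac{17K}{N}+\frac1{\log N}+\frac1{\sqrt N}.$$

**Proof.** We show that (1) spread-out labels match at the usual rate, (2) most labels remain spread out given $\Gamma$, and (3) few matches are left for $J$.

(1) Let $p,p'$ be nonnegative vectors on the labels, each with total mass at most 1 and entries at most $N^{-6}$. Their Euclidean norms are at most $N^{-3}$. The indicator of a match is

$$\frac1N\sum_\chi\chi(\langle a,a'\rangle)\chi(c)\chi(c'),$$

summed over the additive characters of $\mathbb F$. For nontrivial $\chi$, the matrix $\chi(\langle a,a'\rangle)$ has orthogonal rows and operator norm $N^{7/2}$. The matrix $\chi(c)\chi(c')$ has norm $N$, so their tensor product has norm $N^{9/2}$. Hence

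$$\sum_{v\text{ matches }v'}p(v)p'(v')\ge\frac{\|p\|_1\|p'\|_1}{N}-N^{-3/2}.\tag{1}$$

(2) Call $z_j$ *heavy* if its value has probability above $N^{-6}$ given $\Gamma$. For each $\Gamma$ and $j$ there are at most $N^6$ such values. Let $A$ be the set of heavy coordinates of $z$. Writing $H$ for entropy,

$$\begin{aligned}8N\log N=H(z)&\le H(\Gamma)+H(A)+H(z\mid\Gamma,A)\\&\le16K\log N+N+(8N-2\,\mathbb E|A|)\log N.\end{aligned}$$

Thus $\mathbb E|A|\le8K+N/(2\log N)$, and the same holds for $z'$. Call $j$ *open* if $j\notin J$ and neither $z_j$ nor $z'_j$ is heavy. The expected number of open indices is at least $N-17K-N/\log N$.

(3) The inputs that produce a given transcript form a product set, so $z$ and $z'$ are independent given $\Gamma$. For $j\notin J$, apply inequality (1) to the non-heavy parts of the conditional distributions of $z_j$ and $z'_j$. Averaging over $\Gamma$ and summing over $j$ gives

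$$\sum_j\Pr[z_j\text{ matches }z'_j\text{ and }j\text{ is open}]\ge1-\frac{17K}N-\frac1{\log N}-\frac1{\sqrt N}.$$

The expected total number of matches is 1, and no index in $J$ is open. The bound follows. □

We now give the agents *hints* that locate the match through a random table. Ordered agents can use the table. To flat agents, the hints will look independent of the match.

From here on, let $\beta=\lceil\log n/\log m\rceil$. Call $(m,\theta)$ *admissible* if $m\ge4$ or $\theta=1$.

**Theorem 4.** *Let $(m,\theta)$ be admissible and let $n$ exceed an absolute constant. Let $N$ be a power of two with $\sqrt n\le N\le n/(100\beta)$, and let $0\le B\le N\log n$. There is a monotone problem in which:*

- *an ordered policy always stops within $O\big((N\log(2n/N)+B)/\log n\big)$ transfers;*
- *every flat policy with $B$ extra bits makes more than $N/256$ transfers with probability at least $1/2$.*

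**Proof.** Put

$$K=N/256,\qquad r=\lceil\log(2n/N)+4B/N\rceil\le5\log n,\qquad W=\{0,1\}^{rN}.$$

(1) *The problem.* Each agent has $N$ blocks of $b$ sensors. Block $j$ of agent 1 stores a label $z_j$ and an $r$-bit hint $w_j$. Block $j$ of agent 2 stores $z'_j$ and $w'_j$. Each block thus stores at most $13\log n$ bits.

For $m\ge4$, each sensor in a block holds up to $\lfloor\log m\rfloor-1$ of these bits, together with one *share bit*. For $m\in\{2,3\}$, use the layout for $m=4$ and split each sensor into two binary sensors. In both cases we can take $b\le50\beta$. The remaining sensors, at least $n$ in total, are *blank*: they have a constant value.

A *background* $\omega$ consists of all labels and share bits, with $z_j$ matching $z'_j$ for exactly one index $j=j(\omega)$. The two blocks with this index are the *target blocks*. Let $\nu$ be the uniform distribution on backgrounds, and let $\nu_j$ be $\nu$ conditioned on $j(\omega)=j$. By symmetry, $\nu$ is the average of the $\nu_j$.

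We choose a table $\tau:W^2\to\{1,\dots,N\}$ in part (5). The prior draws the hints $(w,w')$ uniformly and then draws $\omega$ from $\nu_{\tau(w,w')}$. Both $f_1$ and $f_2$ equal the parity of the share bits in the two target blocks.

(2) *Sufficient sets.* An agent that has received the other's whole target block sees the unique match and knows the parity. Any set containing both target blocks is therefore sufficient.

Let $m\ge4$, and suppose that $D$ omits part of agent 2's target block. Then no fully transferred block of agent 2 shows a match. So in every state consistent with $(x,e_D)$, agent 2's target block has an untransferred sensor. Flipping the share bit of the first such sensor pairs these states, preserves their probabilities and flips $f_1$. Agent 1's confidence is therefore $1/2$. The same argument applies to agent 2. A set is thus sufficient exactly when it contains both target blocks, and the problem is monotone.

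For $m\in\{2,3\}$ we have $\theta=1$, which gives monotonicity. A sufficient set must contain every share bit of the target blocks, since a missing one could be flipped. In both cases, the run cannot stop before it touches a target block.

(3) *The ordered policy.* Agent 1 signals $w$ through a pool of $n$ blank sensors. This takes $L=\lceil rN/\log(n/2)\rceil\le6N\le n/4$ turns. Agent 2 computes $\tau(w,w')$ and transfers a sensor of a target block, which tells agent 1 the index. They then transfer the rest of both blocks. The total is at most $2L+2b=O(rN/\log n)$, as required.

(4) *Flat policies with useless hints.* Let $\pi$ be flat with $B$ extra bits. Any background and any pair of hints define a state. Let $G(\pi,\omega)\subseteq W^2$ be the set of hint pairs for which the first $K$ transfers of $\pi$ touch a target block. Here we ignore the stopping rule, so this set does not depend on $\tau$.

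Fix the hints and share bits, and let the labels be independent and uniform. The first $K$ transfers form a protocol on the labels. Each transfer has at most $2n\cdot N^8\le N^{16}$ outcomes. Theorem 3 therefore applies, with $J$ the set of block indices touched.

There is exactly one match with probability $(1-1/N)^{N-1}>1/3$. Conditioning on this event, and averaging over hints and share bits, gives for large $n$

$$\mathbb E_{\omega\sim\nu}\frac{|G(\pi,\omega)|}{|W|^2}\le3\left(\frac{17}{256}+\frac1{\log N}+\frac1{\sqrt N}\right)\le\frac14.\tag{2}$$

(5) *Choosing the table.* We count the sets $G(\pi,\omega)$. Once $\omega$ is fixed, each sensor has at most $2^r$ possible values. There are at most $(6n/K)^K$ sets of at most $K$ sensors. The number of pairs consisting of a view and one agent's register contents is thus at most

$$(6n/K)^K\cdot2^{rK}\cdot2^B\le2^{rN/8}\cdot2^{rN/8}\cdot2^{rN/4}=|W|^{1/2}.$$

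Given $\omega$, an agent's local data is determined by its hint vector. Its behavior during the first $K$ transfers is therefore specified by at most $|W|^{3/2}$ actions and $2n|W|^{3/2}$ register updates. Each of these, and $\omega$ itself, can be written in $n^{O(1)}$ bits. The family $\mathcal G$ of all sets $G(\pi,\omega)$ therefore satisfies

$$\log|\mathcal G|\le n^{O(1)}|W|^{3/2}.$$

Choose the entries of $\tau$ independently and uniformly. Hoeffding's inequality [9] says that a sum of at most $M$ independent indicators exceeds its mean by $a$ with probability at most $\exp(-2a^2/M)$. For each $G\in\mathcal G$ and each $j$, the inequality

$$|G\cap\tau^{-1}(j)|\le\frac{|G|}N+\frac{|W|^2}{4N}\tag{3}$$

thus fails with probability at most $\exp(-|W|^2/(8N^2))$. Since $|W|\ge2^{\sqrt n}$, a union bound gives a table that satisfies (3) for all $G$ and $j$. Fix such a table.

(6) *Flat policies under the prior.* By (3) and (2), the probability that $\pi$ touches a target block within $K$ transfers is

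$$\sum_{j=1}^N\mathbb E_{\omega\sim\nu_j}\frac{|G(\pi,\omega)\cap\tau^{-1}(j)|}{|W|^2}\le\mathbb E_{\omega\sim\nu}\frac{|G(\pi,\omega)|}{|W|^2}+\frac14\le\frac12.$$

By part (2), every other run makes more than $K$ transfers. □

Varying $N$ shows that the simulation in Theorem 2 is optimal over a wide range.

**Theorem 5.** *Let $(m,\theta)$ be admissible, let $n$ be large, and put $k_0=n\log(2\beta)/(\beta\log n)$. Then*

$$\rho(n,m,k)=\Theta(\lambda(n,k))\qquad\text{for }1\le k\le k_0.$$

*For $k\ge k_0$, the price is $\Omega(\log n/\log(2\beta))$ and $O(\log n)$. If $m\ge n^\gamma$ for a fixed $\gamma>0$, it is $\Theta(\lambda(n,k))$ for all $k\ge1$, with constants depending on $\gamma$.*

**Proof.** The upper bounds follow from Theorem 2 and $\lambda\le\log n$.

If $k\le n^{2/3}$, then $\lambda=O(1)$. A problem in which agent 1 needs one fair bit held by agent 2 shows that $\rho\ge1$.

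Now let $n^{2/3}<k\le k_0$. Put $u=n/(k\log n)$ and $v=u\log(2u)$. We have $u\ge\beta/\log(2\beta)\ge1$. Since $a-\log a\ge a/3$ for $a\ge1$, this gives $\log(2u)\ge\frac13\log(2\beta)$. Hence $\beta/3\le v\le n^{1/3}$.

For a constant $c\le1/300$, let $N$ be the largest power of two not exceeding $cn/v$. Then $\sqrt n\le N\le n/(100\beta)$ for large $n$. Apply Theorem 4 with $B=0$. Since $2n/N\le4v/c$, the number of transfers made by the ordered policy is

$$O\left(\frac{cn\log(4v/c)}{v\log n}\right)=O(c\log(1/c))\cdot k.$$

This is at most $k$ for a small absolute constant $c$. Every flat policy costs at least

$$N/512=\Omega(k\log n/\log(2u))=\Omega(k\lambda(n,k)).$$

Finally, $\rho$ is nondecreasing in $k$, and $\lambda(n,k_0)=\Omega(\log n/\log(2\beta))$. If $m\ge n^\gamma$, then $\beta\le\lceil1/\gamma\rceil$, and the bounds meet for every $k$. □

Since $\beta\le\lceil\log n\rceil$, we always have $k_0\ge n\log\log n/\log^2n$ and $\rho(n,m,2n)=\Omega(\log n/\log\log n)$. These statements include binary sensors when $\theta=1$.

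## 4. EXAMPLES OF LINEAR LOSS

Theorem 2 records the order in extra transfers, so it needs those transfers to be cheap and harmless. If either property fails, the loss can be linear.

### 4.1 Unequal Costs

Suppose that each sensor has its own positive transfer cost.

**Theorem 6.** *In a monotone problem with unequal costs, some flat policy costs at most $2n$ times the optimum. For admissible $(m,\theta)$ and large $n$, there is such a problem in which every flat policy costs $\Omega(n/\beta^2)$ times the optimum. The worst case is thus $\Theta(n)$ when $m\ge n^\gamma$ for a fixed $\gamma>0$.*

**Proof.** Transfer the sensors in a fixed order of nondecreasing cost. Suppose that, in a given state, the most expensive sensor used by an optimal policy costs $c$. By monotonicity, our run stops before using any sensor that costs more than $c$. It therefore costs at most $2nc$.

For the lower bound, use Theorem 4 with $B=0$ and the largest allowed $N$. Give cost $1/n$ to a pool of $P=N/512$ blank sensors, and cost 1 to all other sensors. Here $r=O(\log\log n)$, so $\lceil rN/\log(P/2)\rceil\le P/4$ for large $n$. The ordered policy can therefore signal within the pool, and it costs at most $1+2b=O(\beta)$.

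With probability at least $1/2$, a flat policy makes more than $2P$ transfers, at least $P$ of them outside the pool. Its cost is $\Omega(n/\beta)$. □

### 4.2 Non-Monotone Confidence

When $\theta<1$, one unnecessary value can push an agent's confidence below the threshold and keep it there.

**Theorem 7.** *For every $\theta\in(1/2,1)$, $m\ge2^{82}$ and $n>64$, there is a unit-cost problem in which an ordered policy always stops within 32 transfers and every flat policy costs at least $(n-64)/32$.*

**Proof.** Let $\delta=\min\{\theta-1/2,\,1-\theta\}$. Draw two 80-bit strings $w,w'$ and three bits $c_1,c_2,d$, independently and uniformly. For a table $\tau$ with values in $\{1,2\}$, put $j=\tau(w,w')$ and $d'=c_{3-j}$. Then draw two bits, independently given these variables:

- $f_1$ equals $c_j$ with probability $\theta+\delta$ if $d'=1$, and with probability $\theta-\delta$ if $d'=0$.
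- $f_2$ equals 1 with probability $\theta+\delta$ if $d=1$, and with probability $\theta-\delta$ if $d=0$.

Agent 1 owns a pool of 64 blank sensors and $n-64$ *spares*, each showing $w$, $d$ and a share bit. Agent 2 owns two *keys*, where key $i$ shows $(w',c_i)$. It also owns $n-2$ spares, each showing $d'$ and a share bit. Agent 1's share bits are uniform subject to having parity $f_2$, and agent 2's subject to having parity $f_1$. Both interpretations are thus functions of the state.

In the ordered policy, agent 1 signals $w$ through the pool in 16 turns, and agent 2 then sends key $j$. Agent 1 has learned nothing about $d'$, and agent 2 nothing about $d$. Both confidences equal $\theta$.

Now consider a flat policy. Condition on $c_1=c_2=d=0$, which has probability $1/8$, and fix the share bits. The pair $(w,w')$ is still uniform. Let $\phi(w,w')$ be 1 if the first sensor transferred outside the pool is key 1, and 2 otherwise. The run cannot stop before that transfer, because agent 1's confidence is still $1/2$.

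The function $\phi$ is determined by one of 66 choices for each agent, local string and subset of the pool. The choices are a pool sensor, key 1, or anything else. There are therefore at most $66^{2^{145}}<\exp(2^{148})$ possible functions.

By Hoeffding's inequality, a uniformly random $\tau$ agrees with a given function on more than $3/4$ of the $2^{160}$ pairs with probability at most $\exp(-2^{157})$. So we can fix a $\tau$ that differs from every possible $\phi$ on at least $1/4$ of the pairs. With probability at least $1/32$, the conditioning event then holds and the first sensor outside the pool is not key $j$.

If that sensor is a spare of agent 1, then agent 2 learns that $d=0$. A proper subset of the shares reveals nothing about their parity. Agent 2's confidence therefore stays at most $\theta-\delta$ until all $n-64$ of those spares are transferred.

Otherwise the sensor is the wrong key or a spare of agent 2. In both cases agent 1 learns that $d'=0$, and its confidence stays at most $\theta-\delta$ until all $n-2$ spares of agent 2 are transferred. □

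No run exceeds $2n$ transfers, so this linear factor is the worst possible up to a constant.

## 5. EXAMPLES OF REPAIRS

We return to monotone problems with unit costs and ask what should be added to the flat representation.

### 5.1 Constant Horizon

A second approximation in [12] remembers only the last $c$ interactions. Adding the last $c$ transfers to the view takes $O(c\log n)$ extra bits. This is far too few, however they are used.

**Theorem 8.** *Let $(m,\theta)$ be admissible, let $n\ge m$ be large, and let $B\ge1$. There is a monotone unit-cost problem in which every flat policy with $B$ extra bits exceeds the optimal cost by a factor of*

$$\Omega\left(\min\left\{\frac{\log n}{\log(2\beta)},\ \frac{\log|S|}{B}\right\}\right).$$

**Proof.** Take the largest $N$ allowed in Theorem 4. Since $m\le n$, we have $\beta\le2\log n/\log m$, and so $N\log n=\Omega(\log|S|)$. If $B>N\log n$, the claimed factor is $O(1)$ and there is nothing to prove. Otherwise Theorem 4 gives the factor

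$$\Omega\left(\frac{N\log n}{N\log(2n/N)+B}\right),$$

and $2n/N\le400\beta$. □

For these alphabets, $o(\log|S|)$ extra bits leave an unbounded loss. By Theorem 1, $\lceil\frac12\log|S|\rceil$ bits remove it entirely.

### 5.2 Remembering the Opening

Logarithmically many extra bits also suffice for near-optimality when the encoding is fixed before planning. The agents keep the beginning of the exchange.

**Theorem 9.** *For $\epsilon\in(0,1]$ there is an $L=O(n\log m/(\epsilon\log n))$, depending only on $n,m,\epsilon$, with the following property. Every monotone unit-cost problem has a policy within a factor $1+\epsilon$ of optimal that uses only the local data, the view and the order of the first $L$ transfers. This encoding takes $|S|^{O(1/\epsilon)}$ values.*

**Proof.** Put $L_0=\lceil n\log m/\log n\rceil$, $L_1=\lceil2L_0/\epsilon\rceil$ and $L=2(L_1+2L_0)$. There are $|S|^{O(1)}$ combinations of local data and view, and at most $(2n+1)^L=|S|^{O(1/\epsilon)}$ openings. If $L_1+2L_0>n$, the agents remember the whole history and we are done.

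Otherwise they follow an optimal policy $\pi$ for $L_1$ transfers. If the run has not stopped, each agent spends its next $L_0$ turns describing its local data, by choosing among the first $n$ untransferred sensors. At least $n$ sensors remain throughout, and $n^{L_0}\ge m^n$.

From then on, both agents can read the whole state from the opening. They compute the set that $\pi$ would transfer and transfer its missing members. By monotonicity the run stops.

Runs of $\pi$ with length $t\le L_1$ are unchanged. Longer runs now cost at most $t+2L_0\le(1+\epsilon)t$. □

For fixed $m$ and $\epsilon$, the opening has length $O(n/\log n)$, a vanishing fraction of the longest possible exchange.

## 6. CONCLUSIONS

In monotone DSI problems with unit costs, forgetting the order costs a constant factor for exchanges of up to $n^{0.99}$ transfers, and at most a logarithmic factor in general. The logarithmic loss occurs when sensors have polynomially many values. With unequal costs or non-monotone confidence, and large enough alphabets, the loss can be linear.

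Two questions remain open. First, for constant $m$ we have not closed the gap between $\log n/\log\log n$ and $\log n$. Our method stops there because the labels hold only $O(n)$ bits, which $O(n/\log n)$ transfers can carry. Second, the priors in Theorem 4 contain large random tables. We do not know whether the same loss occurs for priors described by a Bayesian network of size polynomial in $n$.
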